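# When consistency and diligence are compatible: an exact criterion for independent data

Claude

*Autonomous unpublished manuscript*

**Abstract** A method of inquiry should settle on the right model when the world is stable, and should respond in bounded time when the world changes. Kummerfeld and Danks showed that these virtues, consistency and diligence, conflict whenever one candidate distribution is absolutely continuous with respect to another. In this paper, we determine exactly when they conflict, for independent observations with a single change and any consistently estimable target in a separable metric space. They are compatible if and only if the possible changes form a countable union of "detectable" sets. In that case, a consistent deterministic method recovers from each change with probability tending to one, uniformly in the time of the change. For dominated frameworks, and for finite-precision methods without domination, we express the criterion through the singular parts of the distributions. Absolute continuity is the only obstacle in frameworks that are σ-compact in total variation. In general, however, the conflict can arise even among pairwise mutually singular distributions.

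## 1 Introduction

A long record of observations is ordinarily an asset, but it becomes a liability when the system that produced it changes. Suppose that a naturalist has sampled a pond for many years. If a familiar species becomes more common, her next few samples will resemble a lucky run, and she has learned to discount lucky runs. If a new species arrives, she seems better placed, since she may see something that the old pond could not have produced. Yet she was never told what the old pond could produce. She has to learn from the same record which things are impossible and which are merely rare.

Kummerfeld and Danks (2014) gave a general form to the first difficulty. A method is *consistent* if it converges in probability to the correct model of a stable world. It is *diligent* if, after any given change, a fixed amount of new data gives it a fixed positive chance of being close to the new model, however long the old model was in force. They showed that no estimator has both virtues in a *nontrivial* framework, that is, a set of candidate distributions in which one is absolutely continuous with respect to another. Their theorem leaves open the second kind of case, in which every change makes something possible that was impossible before.

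We give a necessary and sufficient condition that covers both kinds of case. Like them, we consider independent observations and a single change. We allow randomized methods and any target with values in a separable metric space, such as a distribution, a parameter, or a causal graph. We assume that the target can be estimated consistently, since otherwise the question does not arise.

We first describe the condition (Sect. 2) and what it says about particular frameworks (Sect. 3). It extends the impossibility to frameworks with no absolutely continuous pair, and it gives a converse to the earlier theorem for many familiar ones. We then relate it to previous work (Sect. 4) and state the theorem (Sect. 5). The appendices contain the formal definitions and all proofs.

## 2 Detectability of changes

A *change* is a pair $(P,Q)$ of distributions in the framework whose targets differ. The data come first from $P$ and then from $Q$. The *singular mass* $s(P,Q)$ is the largest probability that $Q$ gives to an event that is impossible under $P$. It vanishes exactly when $Q$ is absolutely continuous with respect to $P$, written $Q\ll P$.

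For a single pair, positive singular mass means that there are events whose probabilities stay above some $\epsilon>0$ under $Q$ while becoming arbitrarily small under $P$. We can think of them as alarms. An inquirer who knows neither distribution needs alarms that serve many pairs at once.

We call a set of changes *detectable* if a single countable list of alarms meets two requirements. Each alarm may inspect as much old data as it likes, but only a fixed number $k$ of new observations.

- Every alarm on the list rings with probability at least $\epsilon$ after every change in the set.
- Every stable model in the framework makes some alarms on the list arbitrarily unlikely to ring.

Which alarms are quiet may depend on the stable model, so the method will have to discover them. No rate at which they become quiet is required.

## 3 Consistency and diligence in particular frameworks

### 3.1 Where absolute continuity is the only obstacle

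Suppose that the framework is a countable union of sets that are compact in total variation. This includes all countable frameworks, and all families of densities that depend continuously on a parameter in an open or closed subset of $\mathbb R^d$. A consistently estimable target then has a consistent and diligent estimator exactly when no change has $Q\ll P$. The same holds for every framework on a countable sample space (see the Corollary in Appendix 5).

Kummerfeld and Danks (2014, fn. 21) informally associate compatibility with data that guarantee a change. Such a guarantee need not be available to the inquirer. Consider the uniform distributions on subsets of $[0,1]$ of measure $1/2$. Every finite-sample event that has positive probability after a change also has positive probability under some stable model. The two virtues are nevertheless compatible (Example 1).

### 3.2 Two further obstacles

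The first further obstacle concerns the old distribution. The singular mass can be positive for every change while models with arbitrarily small singular mass lie densely among the possible old distributions. Example 2 is a weakly compact framework of uniformly bounded densities of this kind. It has no absolutely continuous pair, and it has consistent estimators, but none is diligent.

The second concerns the new distribution. Each possible $Q$ can be entirely singular to $P$, while a finite sample from a randomly chosen $Q$ has a law that is absolutely continuous with respect to that of a sample from $P$. Example 3 is a weakly compact framework of this kind, with pairwise mutually singular members. One observation would distinguish any two specified models perfectly. Again there are consistent estimators, but none is diligent.

## 4 Earlier accounts of reliable detection

The closest result is that of Kummerfeld and Danks (2014); see also their structure-learning algorithm (Kummerfeld and Danks 2013). The mechanism behind their theorem is contiguity (Le Cam 1960), and our Lemma 2 is a quantitative form of it.

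One related tradition asks when stable models can be learned or tested at all. Le Cam and Schwartz (1960) characterized consistent estimability, and we use their topology. Countable covers by closed or uniformly testable sets appear in Dembo and Peres (1994), Ermakov (2014), and Wu and Santhanam (2020). Genin and Kelly (2017) and Boeken et al. (2026) give topological criteria for tests with limited measurement precision. The role of mixtures in testing goes back to Kraft (1955); see Larsson et al. (2026) for the general case. We borrow these devices, but those results do not concern recovery after a change.

A second tradition studies detection delay under a bound on false alarms (Lorden 1971). Ramdas (2026) uses countable families of finite-sample events to characterize when changes from a specified class of old distributions to a specified class of new ones can be detected with logarithmic delay. He also shows that events of probability zero under the whole old class suffice for a delay independent of the alarm threshold. Our criterion resembles his in form. Here, however, every new distribution is also an admissible stable one, and Example 1 has no such probability-zero events. Saha and Ramdas (2026) allow both distributions to range over one class, and obtain asymptotically optimal delays under additional assumptions. Neither paper characterizes when delay can remain bounded while errors under every stable model vanish, and we know of no earlier characterization of that property.

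## 5 A general criterion

Given suitable alarms, a method can proceed in three steps:

1. *Calibrate* the alarms on early data, to find ones that seldom ring.
2. *Scan* the recent data, looking back only as far as the calibrated alarms are likely to stay quiet.
3. *Estimate* from the data after the earliest ring, or from the whole scanned stretch if nothing rings.

In a stable world the scanned stretch grows without bound, which gives consistency. A change before the stretch leaves only new data in it. A change well inside it is likely to set off an alarm soon afterwards. The change might also spoil the calibration data, so we calibrate twice, on disjoint samples.

### 5.1 Diligence together with consistency

Diligence asks only for a positive chance of success. Call a method *fully diligent* if, for each change and each accuracy, its chance of success tends to one as new data accumulate, uniformly in the amount of old data.

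In the statement below, a framework is *dominated* if all its members have densities with respect to one σ-finite measure. The topology $\tau$ is the weakest one that makes the probability of every finite-sample event a continuous function of the distribution.

**Theorem** *Let $\mathbf F$ be a framework on a standard Borel space, with a target in a separable metric space that admits a consistent estimator. The following are equivalent.*

*(a) Some estimator, possibly randomized, is consistent and diligent.*

*(b) Some deterministic estimator is consistent and fully diligent.*

*(c) The set of changes is a countable union of detectable sets.*

*If $\mathbf F$ is dominated, they are also equivalent to:*

*(d) The changes are covered by countably many rectangles $G\times H\subseteq\mathbf F^2$, each with $G$ $\tau$-closed in $\mathbf F$ and $\inf_{P\in G,\,Q\in H}s(P,Q)>0$.*

*Suppose instead that the sample space is $\{0,1\}^{\mathbb N}$ and that a consistent finite-precision estimator exists. Then, without domination, the finite-precision versions of (a) and (b) are each equivalent to:*

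*(e) The changes are covered by countably many weakly closed sets $C$ of pairs of distributions (not necessarily in $\mathbf F$), each having a $k\ge1$ and an $\epsilon>0$ such that*
$$s\Big(P^k,\int Q^k\,d\pi(Q)\Big)\ge\epsilon$$
*for every $P\in\mathbf F$ and every probability measure $\pi$ on $C_P=\{Q:(P,Q)\in C\}$.*

The theorem of Kummerfeld and Danks corresponds to the fact that a change with $Q\ll P$ belongs to no detectable set. The closed sets in (d) account for the first obstacle of Sect. 3.2, and the mixtures in (e) account for the second.

## 6 Conclusion

For independent data with a single change, consistency and diligence can be combined exactly when the target is consistently estimable and the changes fall into countably many detectable sets. It is not enough that every change makes something new possible. When the virtues can be combined, a small chance of timely recovery can always be raised to near certainty.

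The recovery time may depend on the two distributions, and our construction is not designed to be efficient. For unrestricted methods in undominated frameworks, our criterion is (c), and we give no version in terms of singular mass. We also leave open the case of dependent data, which falls under the broader conjecture of Kummerfeld and Danks (2014, fn. 20).

## Appendix 1: Notation

Let $\mathcal X$ be a standard Borel space and $\mathbf F$ a nonempty set of distributions on it. The target is a map $T:\mathbf F\to Y$, where $(Y,D)$ is a metric space with a dense sequence $y_1,y_2,\ldots$. Kummerfeld and Danks take $Y=\mathbf F$ and $T(P)=P$. The set of changes is
$$\mathrm{Ch}=\{(P,Q)\in\mathbf F^2:T(P)\ne T(Q)\}.$$
Juxtaposition denotes product measure, so $P^nQ^k$ is the law of $n$ observations from $P$ followed by $k$ from $Q$, all independent. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and recall that $\|P^k-Q^k\|\le k\|P-Q\|$.

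An *estimator* $M$ is a sequence of Markov kernels $M_N$ from $\mathcal X^N$ to $Y$. Probabilities involving its output include its randomization. When $\mathcal X=\{0,1\}^{\mathbb N}$, a *cylinder* is an event depending on finitely many digits, and $M$ has *finite precision* if each $M_N$ depends on a fixed finite set of digits.

**Definition** $M$ is *consistent* if $P^N(D(M_N,T(P))<\delta)\to1$ for all $P\in\mathbf F$ and $\delta>0$. For a change $(P,Q)$ and $\delta>0$, put
$$q_k=\inf_{n\ge0}P^nQ^k\big(D(M_{n+k},T(Q))<\delta\big).$$
$M$ is *diligent* if, for every change and every $\delta$, some $k\ge1$ has $q_k>0$. It is *fully diligent* if $q_k\to1$ for every change and every $\delta$.

**Definition** A set $C\subseteq\mathrm{Ch}$ is *detectable*, with *window* $k\ge1$, if there are $\epsilon>0$ and countably many events $A_l\subseteq\mathcal X^{n_l+k}$, with $n_l\ge0$, such that
$$P^{n_l}Q^k(A_l)\ge\epsilon\quad\text{for all }(P,Q)\in C\text{ and all }l,\tag{A1}$$
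$$\inf_lP^{n_l+k}(A_l)=0\quad\text{for all }P\in\mathbf F.\tag{A2}$$

In the Lebesgue decomposition $Q=fP+Q_\perp$, the singular mass is $s(P,Q)=Q_\perp(\mathcal X)$. As $c\to\infty$,
$$\beta_c(P,Q):=\sup_B\,[Q(B)-cP(B)]=s(P,Q)+\int(f-c)^+dP\ \downarrow\ s(P,Q).\tag{1}$$
Thus, in total variation, $s$ is upper semicontinuous in $P$ and 1-Lipschitz in $Q$. Since $Q^k\ge(fP)^k$ and $(fP)^k\ll P^k$, we also have
$$s(P^k,Q^k)\le1-(1-s(P,Q))^k\le k\,s(P,Q).\tag{2}$$

The topology $\tau$ on $\mathbf F$ is generated by the maps $P\mapsto P^n(A)$, for all $n$ and all measurable $A$. It is Hausdorff and no stronger than the total variation topology. By uniform approximation with simple functions, $P\mapsto\int g\,dP^n$ is $\tau$-continuous for every bounded measurable $g$.

## Appendix 2: Lemma: consistency and diligence ⇒ detectability

**Lemma 1** *Condition (a) implies (c). If the estimator has finite precision, the alarms can be taken to be cylinders.*

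*Proof* Let $M$ be consistent and diligent. For $x\in\mathcal X^{n+k}$, let $\varphi_{j,k,n}(x)$ be the probability that independent draws from $M_n(x_1,\ldots,x_n)$ and $M_{n+k}(x)$ are more than $1/j$ apart. This is measurable because $Y$ is separable. Let $C_{j,k}$ consist of the changes for which
$$\int\varphi_{j,k,n}\,d(P^nQ^k)\ge2/j\quad\text{for all }n\ge j.$$

Take the alarms $A_n=\{\varphi_{j,k,n}\ge1/j\}$ for $n\ge j$. They satisfy (A1) on $C_{j,k}$ with $\epsilon=1/j$. Under any stable $P$, both draws converge in probability to $T(P)$, so $\int\varphi_{j,k,n}\,dP^{n+k}\to0$. Markov's inequality gives (A2). If $M$ has finite precision, each $A_n$ is a cylinder.

It remains to show that these sets cover $\mathrm{Ch}$. Given a change, put $\delta=D(T(P),T(Q))/3$ and choose $k$ with $q_k>0$. Whenever $1/j\le\delta$, the triangle inequality gives
$$\int\varphi_{j,k,n}\,d(P^nQ^k)\ge q_k-P^n\big(D(M_n,T(P))\ge\delta\big).$$
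The last term tends to zero, so $(P,Q)\in C_{j,k}$ for large $j$. □

**Lemma 2** *Suppose that $\inf_lP^{n_l+k}(A_l)=0$. Then every distribution $\Lambda$ on $\mathcal X^k$ satisfies $\inf_lP^{n_l}\Lambda(A_l)\le s(P^k,\Lambda)$.*

*Proof* Apply the definition of $\beta_c$ to the sections of $A_l$, and integrate over the first $n_l$ coordinates:
$$P^{n_l}\Lambda(A_l)\le c\,P^{n_l+k}(A_l)+\beta_c(P^k,\Lambda).$$
Take the infimum over $l$, and then let $c\to\infty$ in (1). □

## Appendix 3: Construction: detectability ⇒ consistency and full diligence

We will estimate from a data-dependent number of observations, so we first make the error probabilities summable. This uses the standard median device for metric spaces (see Hsu and Sabato 2016, who trace it to Nemirovsky and Yudin). Ermakov (2014) proves a related statement for tests.

**Lemma 3** *If $M$ is consistent, there is a deterministic estimator $M^*$ such that*
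$$\sum_mP^m\big(D(M^*_m,T(P))\ge\delta\big)<\infty\quad\text{for all }P\in\mathbf F,\ \delta>0.$$
*It has finite precision if $M$ does.*

*Proof* Put $b=\lfloor\sqrt m\rfloor$. Apply $M_b$ to $b$ disjoint blocks of length $b$, and let $\nu$ be the average of the output distributions. For $i\le m$, let $\rho_i$ be the infimum of the radii of open balls about $y_i$ with $\nu$-mass above $1/2$. Output the first $y_i$ that minimizes $\rho_i$.

Fix $P$ and $\delta$, and let $B$ be the open $\delta$-ball about $T(P)$. For large $m$, it contains some $y_i$ with $i\le m$, and $\nu(B)$ has mean at least $3/4$. Hoeffding's inequality gives $\nu(B)>1/2$ except with probability at most $e^{-b/8}$. In that case $\rho_i\le2\delta$. The $3\delta$-ball about the output then has mass above $1/2$ and so meets $B$. Hence the output is within $4\delta$ of $T(P)$. Finally, $\sum_me^{-\lfloor\sqrt m\rfloor/8}<\infty$. □

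Now suppose that $\mathrm{Ch}=\bigcup_{j\ge1}C_j$, where $C_j$ has window $k_j$, constant $\epsilon_j$, and alarms $A_{j,l}\subseteq\mathcal X^{n_{j,l}+k_j}$ for $l\ge1$.

The *monitor of order $r$* receives a reference sample of $r^{10}+r^2$ observations and a separate stretch of $2r$ recent observations. It returns a number $V\in\{1,\ldots,r\}$ as follows.

1. Call $(j,l)$ *eligible* if $j,l\le r$ and $n_{j,l}+k_j\le r$. Cut the first $r^{10}$ reference observations into $r^9$ blocks of length $r$. For eligible $(j,l)$, let $\hat p_{j,l}$ be the fraction of blocks whose first $n_{j,l}+k_j$ entries lie in $A_{j,l}$.
2. Let $w$ be the largest number in $\{1,\ldots,r\}$ such that each $j\le w$ has an eligible $(j,l)$ with $\hat p_{j,l}\le w^{-3}$. Let $l(j)$ be the first such $l$. If there is no such $w$, return $1$.
3. Cut the remaining reference observations into blocks $U_1,\ldots,U_r$ of length $r$. For $1\le j,t\le w$, take the first $n_{j,l(j)}$ entries of $U_t$, followed by the $k_j$ recent observations that immediately precede the last $t$. Say that $(j,t)$ *rings* if this sequence lies in $A_{j,l(j)}$.
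4. Return the largest $t$ for which some $(j,t)$ rings. If nothing rings, return $w$.

Step 3 is well defined because $t+k_j\le2r$.

**Lemma 4** *Let the reference sample come from $P\in\mathbf F$, and let $L\ge1$ and $\gamma>0$.*

*(i) If the recent observations come from $P$, then $\Pr(V\ge L)\ge1-\gamma$ for all large $r$.*

*(ii) For each change $(P,Q)$ there is a $K$ with the following property. If $r,k\ge K$, and the last $\min(k,2r)$ recent observations come from $Q$ and the others from $P$, then $\Pr(L\le V\le k)\ge1-\gamma$.*

*Proof* Write $p_{j,l}=P^{n_{j,l}+k_j}(A_{j,l})$. Let $\Gamma$ be the event that $|\hat p_{j,l}-p_{j,l}|\le r^{-3}$ for all eligible pairs. Chebyshev's inequality gives
$$\Pr(\Gamma^c)\le r^2\cdot\frac{r^6}{4r^9}=\frac1{4r},$$
which is at most $\gamma/3$ for large $r$.

Fix an integer $w_0\ge\max(L,6/\gamma)$. By (A2), each $j\le w_0$ has an $l$ with $p_{j,l}\le w_0^{-3}/2$. For large $r$ these pairs are eligible and $r^{-3}\le w_0^{-3}/2$. On $\Gamma$, therefore, $w$ exists and $w\ge w_0$. Moreover, $p_{j,l(j)}\le w^{-3}+r^{-3}\le2w^{-3}$ for all $j\le w$.

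Condition on any value in $\Gamma$ of the first $r^{10}$ reference observations. This fixes $w$ and the $l(j)$, and leaves the law of the other observations unchanged. Call a ring *false* if all the observations involved come from $P$. There are $w^2$ pairs $(j,t)$, so the probability of any false ring is at most $2/w\le\gamma/3$.

In case (i), every ring is false. If there is none, then $V=w\ge L$.

In case (ii), choose $j$ with $(P,Q)\in C_j$ and $h\ge1$ with $(1-\epsilon_j)^h\le\gamma/3$. Take $w_0\ge\max(j,L+hk_j,6/\gamma)$ above, and take $K\ge w_0$ so large that the preceding bounds hold for $r\ge K$. Consider the pairs $(j,t)$ with
$$t=L,\ L+k_j,\ \ldots,\ L+(h-1)k_j.$$
All are examined by the monitor. They use disjoint reference blocks and disjoint recent blocks, and the latter come from $Q$ because $t+k_j\le k$. By (A1), they ring independently, each with probability at least $\epsilon_j$. Except with probability $\gamma/3$, then, there is a ring with $t\ge L$.

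Any ring with $t\ge k$ is false. Outside the three exceptional events we therefore have $L\le V<k$. □

*Proof of (c) ⇒ (b)* For $N<6$, output $y_1$. Otherwise, let $r$ be the largest integer with $2(r^{10}+r^2)+2r\le N$. Use the first two consecutive stretches of length $r^{10}+r^2$ as reference samples for two monitors. Give both monitors the last $2r$ observations. Let $W$ be the larger of their two outputs, and apply $M^*_W$ to the last $W$ observations.

Under a stable $P$, the probability of an error of size at least $\delta$ is at most
$$\Pr(W<L)+\sum_{m\ge L}P^m\big(D(M^*_m,T(P))\ge\delta\big).$$
The first term vanishes as $N\to\infty$ by Lemma 4(i), and the second as $L\to\infty$ by Lemma 3. So the estimator is consistent.

Now fix a change $(P,Q)$ and $\delta,\gamma>0$, and choose $L$ with
$$\sum_{m\ge L}Q^m\big(D(M^*_m,T(Q))\ge\delta\big)\le\gamma.$$
Let the data have law $P^nQ^k$. Since $N\ge k$, taking $k$ large makes $r$ large for every $n$. There are three cases.

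- Both reference samples precede the change. Lemma 4(ii) applies to both monitors, so $L\le W\le k$ with probability at least $1-2\gamma$.
- Only the first lies wholly before the change. Then $k>2r$, so $W\le k$ automatically. Lemma 4(ii) for the first monitor gives $W\ge L$ with probability at least $1-\gamma$.
- Neither lies wholly before the change. Again $W\le r<k$. The second reference sample and all the recent observations come from $Q$. Lemma 4(i), applied to $Q$, gives $W\ge L$ with probability at least $1-\gamma$.

For each fixed $m\le k$, the last $m$ observations have law $Q^m$. A union bound over $L\le m\le k$ now shows that the error probability is at most $3\gamma$, for all large $k$ and all $n$. So the estimator is fully diligent. □

Since (b) implies (a), the first three conditions are equivalent. At each $N$ the construction uses only finitely many alarms and finitely many $M^*_m$. It therefore has finite precision whenever $M^*$ does and the alarms are cylinders.

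## Appendix 4: Detectability and singular mass

**Lemma 5** *Let $G\subseteq\mathbf F$ be $\tau$-closed, $P\in\mathbf F\setminus G$, and $\eta>0$. There are $n$ and $E\subseteq\mathcal X^n$ such that $P^n(E)<\eta$ and $S^n(E)\ge1/2$ for all $S\in G$. The same holds, with $E$ a cylinder, for any weakly closed set $G$ of distributions on $\{0,1\}^{\mathbb N}$ and any $P\notin G$.*

*Proof* Some basic neighborhood of $P$ misses $G$. Thus there are finitely many finite-sample events and a $\gamma>0$ such that each $S\in G$ differs from $P$ by at least $\gamma$ on the probability of one of them. In the second case these events can be cylinders, since cylinder probabilities generate the weak topology. Let $E$ say that one of their frequencies over $b$ disjoint blocks differs from its $P$-probability by at least $\gamma/2$. Chebyshev's inequality gives both bounds for large $b$, uniformly in $S$. □

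In the next two proofs $\mathbf F$ is dominated. It is then separable in total variation, as it embeds in a separable $L^1$ space.

*Proof of (c) ⇒ (d)* Let $C$ be detectable through $k,\epsilon,(A_l)$. For each $R$ in a countable subset of $\mathbf F$ that is dense in total variation, put
$$G_R=\{P\in\mathbf F:P^{n_l}R^k(A_l)\ge\epsilon/2\text{ for all }l\},\qquad H_R=\{Q\in\mathbf F:\|Q-R\|\le\epsilon/(4k)\}.$$
Each $G_R$ is $\tau$-closed. For $Q\in H_R$, exchanging $Q^k$ and $R^k$ alters probabilities by at most $\epsilon/4$. Hence the rectangles $G_R\times H_R$ cover $C$, and on each of them $P^{n_l}Q^k(A_l)\ge\epsilon/4$ for all $l$. Lemma 2 and (2) give $s(P,Q)\ge\epsilon/(4k)$ there. □

*Proof of (d) ⇒ (c)* Suppose that $G$ is $\tau$-closed and $s\ge\sigma$ on $G\times H$, where $0<\sigma\le1$. After splitting $H$ into countably many pieces, we may assume that it lies within $\sigma/4$ of some $R\in H$. We give two kinds of alarms for $(G\times H)\cap\mathrm{Ch}$, with $k=1$ and $\epsilon=\sigma/4$.

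Fix a countable algebra that generates the measurable subsets of $\mathcal X$. The first alarms are its members $B$ with $R(B)\ge\sigma/2$, using no old data. They satisfy (A1), since $Q(B)\ge\sigma/4$ on $H$. Each $P\in G$ has a null set of $R$-probability at least $\sigma$. Approximating that set in $(P+R)$-measure by members of the algebra gives (A2) for $P$.

The second alarms handle $P\notin G$. Fix $m\ge1$. By Lemma 5, $\mathbf F\setminus G$ is covered by sets $\{P:P^n(E)<1/m\}$, where $S^n(E)\ge1/2$ for all $S\in G$. These sets are open in total variation, so countably many suffice. Include the corresponding alarms $E\times\mathcal X$, for every $m$. They satisfy (A1), and they give (A2) outside $G$. □

*Proof of the finite-precision statement* By Lemma 1 and Appendix 3, it suffices to show that (e) is equivalent to (c) with cylinder alarms.

Given cylinder alarms with parameters $k,\epsilon$, let $C$ be the set of all pairs of distributions satisfying $P^{n_l}Q^k(A_l)\ge\epsilon$ for every $l$. It is weakly closed and contains the given detectable set. For $P\in\mathbf F$, integrate these inequalities against any $\pi$ on $C_P$. Lemma 2 gives the bound in (e).

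Conversely, take $C,k,\epsilon$ as in (e), with $\epsilon\le1$, and fix $P\in\mathbf F$ and $c>0$. We first find a cylinder $B\subseteq\mathcal X^k$ such that
$$P^k(B)\le\frac4{c\epsilon},\qquad Q^k(B)\ge\frac\epsilon2\quad\text{for all }Q\in C_P.\tag{3}$$
If $C_P$ is empty, take $B=\emptyset$. Otherwise $C_P$ is compact, and the mixtures $\Lambda=\int Q^kd\pi$ over it form a weakly compact convex set $\mathcal M$. Let $\Phi$ be the convex set of functions $\mathcal X^k\to[0,1]$ that depend on finitely many digits.

We use the minimax theorem (Sion 1958) in the following form: for a function that is affine and continuous in each argument, a minimum over a compact convex set commutes with a supremum over a convex set. Since cylinders approximate every event in $(\Lambda+P^k)$-measure, it gives
$$\sup_{f\in\Phi}\min_{\Lambda\in\mathcal M}\Big(\int f\,d\Lambda-c\int f\,dP^k\Big)=\min_{\Lambda\in\mathcal M}\beta_c(P^k,\Lambda)\ge\epsilon.$$
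Choose $f$ for which the inner minimum is at least $3\epsilon/4$. Then $\int f\,dP^k\le1/c$, and $\int f\,dQ^k\ge3\epsilon/4$ on $C_P$. So $B=\{f\ge\epsilon/4\}$ satisfies (3).

Let $G$ be the projection onto the first coordinate of the compact set $\{(S,Q)\in C:Q^k(B)\le\epsilon/4\}$. It is closed, and $P\notin G$ by (3). Take a cylinder $E\subseteq\mathcal X^n$ from Lemma 5 with $\eta=1/c$, and put
$$A=(E\times\mathcal X^k)\cup(\mathcal X^n\times B).$$
For $(S,Q)\in C$, either $Q^k(B)>\epsilon/4$ or $S\in G$. In both cases $S^nQ^k(A)\ge\epsilon/4$. Also $P^{n+k}(A)\le1/c+4/(c\epsilon)$.

There are only countably many cylinders. The events obtained as $P$ and $c$ vary therefore form a countable list, which satisfies (A1) and (A2) for $C\cap\mathrm{Ch}$ with constant $\epsilon/4$. □

This completes the proof of the Theorem.

## Appendix 5: Particular frameworks

**Corollary** *Under the assumptions of the Theorem, (a) fails if some change has $Q\ll P$. If no change has $Q\ll P$, and either $\mathbf F$ is σ-compact in total variation or $\mathcal X$ is countable, then (b) holds.*

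*Proof* By Lemma 2 and (2), a change with $s(P,Q)=0$ lies in no detectable set. This proves the first claim.

For the second, suppose that $\mathbf F=\bigcup_mK_m$ with each $K_m$ compact in total variation. Then $\mathbf F$ has a dense sequence $(R_i)$ and is dominated by $\sum_i2^{-i}R_i$. For rational $\sigma>0$, put
$$G=\{P\in K_m:s(P,R_i)\ge2\sigma\},\qquad H=\{Q\in\mathbf F:\|Q-R_i\|\le\sigma\}.\tag{4}$$
By upper semicontinuity, $G$ is compact in total variation. It is therefore $\tau$-compact and so $\tau$-closed. By the Lipschitz property, $s\ge\sigma$ on $G\times H$, and every pair with $s(P,Q)\ge3\sigma$ lies in such a rectangle. Thus (d) holds.

If $\mathcal X$ is countable, use $G=\{P:P\{x\}=0\}$ and $H=\{Q:Q\{x\}\ge1/m\}$, for $x\in\mathcal X$ and $m\ge1$. □

In the examples, $T(P)=P$, $D$ is the Prokhorov metric, and $\lambda$ is Lebesgue measure. A consistent estimator exists in each: output whichever of $y_1,\ldots,y_N$ is closest to the empirical distribution. The negative conclusions hold for every separable metric on $\mathbf F$, since (c) does not involve the metric.

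**Example 1** *The virtues can be compatible although no finite-sample event is conclusive evidence of a change.*

Let $\mathbf F$ consist of the uniform distributions $U_A$ on Borel sets $A\subseteq[0,1]$ with $\lambda(A)=1/2$. Then $s(U_A,U_B)=1-U_A(B)$. This is positive when $U_A\ne U_B$, and it is $\tau$-continuous in $U_A$. The rectangles (4), with $\mathbf F$ in place of $K_m$, therefore give (d).

Suppose that $E\subseteq[0,1]^N$ has positive probability under some change. Then it meets some cube of side $1/(2N)$ in positive Lebesgue measure. The $N$ sides of that cube lie in a set $A$ of measure $1/2$, and $U_A^N(E)>0$. □

**Example 2** *There is a weakly compact framework of densities on $[0,4]$, all bounded by $1$, with no absolutely continuous pair and no consistent and diligent estimator.*

For $i,m\ge1$ and $x\in[0,1]$, put
$$g_{i,m}(x)=\mathbf 1\{x>2^{-i}\}\,\mathbf 1\{\operatorname{frac}(2^mx)<2^{-i-1}\},\qquad g_{i,\infty}(x)=2^{-i-1}\mathbf 1\{x>2^{-i}\}.$$
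Integrating over dyadic intervals shows that $g_{i,m}\to g_{i,\infty}$ weak-* in $L^\infty$ as $m\to\infty$.

For $z\in\{0,1\}^{\mathbb N}$, let $m_i$ be the position of its $i$th one, or $\infty$ if there is none. With $m_0=0$ and $2^{-\infty}=0$, define
$$f_z=\sum_{i\ge1}2^{-m_{i-1}}g_{i,m_i}.$$
Each $m_i$ is a continuous map into $\mathbb N\cup\{\infty\}$, and the $i$th term is at most $2^{1-i}$. Hence $0\le f_z\le2$, and $z\mapsto f_z$ is weak-* continuous.

If $z$ has infinitely many ones, then $\lambda\{f_z>0\}\le\sum_i2^{-i-1}=1/2$. If it has exactly $d$ ones, the series ends with a positive multiple of $g_{d+1,\infty}$, and $\{f_z=0\}=[0,2^{-d-1}]$.

Put $\theta(z)=\sum_iz_i3^{-i}$, which is continuous and injective. Let $P_z$ have density $f_z/4$ on $[0,1]$, and spread its remaining mass, which is at least $1/2$, uniformly over $[2+\theta(z),3+\theta(z)]$. Let $\mathbf F$ consist of all the $P_z$ and the uniform distribution $U$ on $[0,1]$. The shifted intervals prevent any $P_z$ from being absolutely continuous with respect to another member. Also $s(P_z,U)=\lambda\{f_z=0\}>0$. So there is no absolutely continuous pair.

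The densities of the $P_z$ are bounded by $1$ and weak-* continuous in $z$. The same holds for their $n$-fold products, because finite sums of product functions are dense in $L^1([0,4]^n)$. Thus $z\mapsto P_z$ is $\tau$-continuous, and $\mathbf F$ is weakly compact.

Suppose that (d) holds. The sets $\{z:P_z\in G\}$, over the rectangles with $U\in H$, form a countable closed cover of $\{0,1\}^{\mathbb N}$. By Baire's theorem, one of them has nonempty interior. It contains sequences with exactly $d$ ones for every large $d$, and these have $s(P_z,U)=2^{-d-1}$. This contradicts the positive lower bound on its rectangle. □

The last example adapts the hidden-path model and second-moment method of Arias-Castro et al. (2008) and Berger and Peres (2013). We let the bias decay so that the path stays hidden for every finite number of observations.

**Example 3** *There is a weakly compact framework of pairwise mutually singular distributions with no consistent and diligent estimator.*

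An observation $x$ assigns a sign $\pm1$ to each non-root node of the infinite binary tree. Under $P$, the signs are independent and fair. For a path $z\in\{0,1\}^{\mathbb N}$, let $z|i$ be its node at depth $i$. Under $Q_z$ the signs are independent, the sign at $z|i$ has mean $a_i=(i+1)^{-1/2}$, and all other signs are fair. The map $z\mapsto Q_z$ is weakly continuous, so $\mathbf F=\{P\}\cup\{Q_z:z\in\{0,1\}^{\mathbb N}\}$ is weakly compact.

Since $\sum_ia_i^2=\infty$, Chebyshev's inequality shows that
$$\frac{\sum_{i\le m}a_ix_{z|i}}{\sum_{i\le m}a_i^2}$$
tends in probability to $1$ under $Q_z$, and to $0$ under every other member of $\mathbf F$. The members are therefore pairwise mutually singular.

Let $\pi$ be the fair-coin measure on paths, and put $\Lambda_k=\int Q_z^k\,d\pi(z)$. On the signs up to depth $m$, its density with respect to $P^k$ is
$$L_m=\int\prod_{u=1}^k\prod_{i=1}^m\big(1+a_ix^{(u)}_{z|i}\big)\,d\pi(z).$$
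The number $\kappa$ of non-root nodes shared by two independent paths satisfies $\Pr(\kappa\ge t)=2^{-t}$. Therefore
$$\int L_m^2\,dP^k=\mathbb E\prod_{i\le\min(\kappa,m)}(1+a_i^2)^k\le\mathbb E\Big(\frac{\kappa+2}2\Big)^k<\infty.$$
The martingale $(L_m)$ is bounded in $L^2$, so its limit is a density for $\Lambda_k$. Thus $\Lambda_k\ll P^k$ for every $k$.

Suppose that (c) holds, with notation as in Appendix 3. The Borel sets
$$Z_j=\{z:P^{n_{j,l}}Q_z^{k_j}(A_{j,l})\ge\epsilon_j\text{ for all }l\}$$
cover all paths, so some $\pi(Z_j)>0$. The mixture $\Lambda=\int Q_z^{k_j}\,d\pi(z\mid Z_j)$ is at most $\Lambda_{k_j}/\pi(Z_j)$, so $s(P^{k_j},\Lambda)=0$. But $P^{n_{j,l}}\Lambda(A_{j,l})\ge\epsilon_j$ for all $l$, contradicting Lemma 2. □

## Appendix 6: Uniform diligence

Kummerfeld and Danks call an estimator *uniformly diligent* if a single $k$ gives $q_k>0$ for all changes and all $\delta$. The windows of the detectable sets determine when this is possible.

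**Proposition** *Under the assumptions of the Theorem, some consistent randomized estimator is uniformly diligent with a given $k$ if and only if $\mathrm{Ch}$ is a countable union of detectable sets with windows at most $k$. In a dominated framework satisfying (a), one can take $k=1$.*

*Proof* For necessity, the proof of Lemma 1 uses only the given $k$.

For sufficiency, use the first reference sample of Appendix 3 when $N\ge6$. Draw $j$ with probability $2^{-j}$. If there are eligible pairs $(j,l)$, select the first that minimizes $\hat p_{j,l}$. Apply that alarm to the first $n_{j,l}$ entries of $U_1$ followed by the last $k_j$ observations. If it rings, *guess*: output $y_i$ with probability $2^{-i}$. At every $N$, also guess with independent probability $1/(N+1)$. Otherwise, follow a consistent estimator.

Under a stable $P$, for fixed $j$ and large $r$, the alarm rings with probability at most
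$$\frac1{4r}+2r^{-3}+\min_{l:\,(j,l)\text{ eligible}}p_{j,l},$$
which tends to zero by (A2). By dominated convergence over $j$, the probability of guessing vanishes, so the estimator is consistent.

Under $P^nQ^k$ with $(P,Q)\in C_j$, the reference sample precedes the change for all large $n$. The estimator then guesses with probability at least $2^{-j}\epsilon_j$. It guesses with positive probability for each of the finitely many other $n$. Every ball about $T(Q)$ contains some $y_i$, so $q_k>0$.

The last claim holds because the proof of (d) ⇒ (c) uses window $1$. □
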